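# The Price of Monotonicity in Structure-Adaptive Multiple Testing with Log-Gaussian Local Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structure-adaptive procedures such as LAWS and STRAW weight each $p$-value by a power $1/k$ of the estimated local odds of a signal. We ask how much of this weighting can be learned by a *monotone* procedure, one that never withdraws a discovery when $p$-values decrease. For conditionally independent $p$-values and Gaussian log-odds, we prove a finite-sample inequality comparing every monotone false discovery rate (FDR) procedure with the STRAW weights at $k=1/\rho$. Here $\rho$ bounds the correlation between the log-odds at a site and at the other signals. We then study a logistic model with $d$ random binary features and about $n$ sparse Gaussian signals, where $\rho$ is an explicit function of $(\log n)/d$. Under growth conditions on the dimension and on the variance of the log-odds, we find the exact recovery boundary of monotone procedures. For fixed variance, strong signals and marginal FDR control, we find their exact asymptotic miss rate. Both limits are matched by a monotone kernel procedure with finite-sample FDR control. In this model, monotone procedures need exponentially many signals in $d$ to improve on the boundary of unweighted testing, while polynomially many can suffice without monotonicity.

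## 1 Introduction

In imaging and genomic studies, the chance that a site carries a signal varies with its location and with maps or annotations attached to it. Weighted versions of the Benjamini–Hochberg (BH) procedure use this variation to gain power (Benjamini & Hochberg, 1995; Genovese *et al.*, 2006; Roquain & van de Wiel, 2009). The LAWS procedure of Cai *et al.* (2022) takes the local odds of a signal as the weight. The STRAW procedure of Wang, Yan & Li (2023) raises these odds to a power $1/k$ and tunes $k$. Both estimate the odds by kernel smoothing. Other methods learn weights by regression, masking, constrained optimization or cross-fitting (Scott *et al.*, 2015; Lei & Fithian, 2018; Li & Barber, 2019; Durand, 2019; Ignatiadis & Huber, 2021).

Learned weights compete for a common error budget, so stronger evidence at one site can cancel a discovery at another. This cannot happen with BH, which is *monotone*: decreasing some $p$-values can only enlarge its rejection set. With a monotone procedure, discoveries obtained from upper bounds on the $p$-values survive exact computation. Discoveries obtained from part of a lattice, with the missing $p$-values set to one, survive when the remaining sites are measured. Monotonicity is also a working assumption in classical optimality theory (Lehmann *et al.*, 2005), in Monte Carlo testing (Gandy & Hahn, 2014), and in FDR control on dependency graphs (Nguyen & Fithian, 2025).

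Earlier work on the cost of monotonicity concerns testing without side information. Rosset *et al.* (2022) found that optimal procedures for a few hypotheses can be non-monotone. Mostow *et al.* (2026) report a result of Ramdas that minimally adaptive BH is admissible among monotone procedures. For sparse Gaussian signals without side information, BH attains the optimal recovery boundary (Arias-Castro & Chen, 2017; Abraham *et al.*, 2024), so monotonicity costs nothing at that scale. We know of no earlier bound on the weights that a monotone procedure can learn.

This paper makes three contributions, all for $p$-values that are independent given the states of the hypotheses.

First, we bound the power of *every* monotone FDR procedure when the log-odds form a Gaussian field. The benchmark in the bound is the STRAW weighting, with $k$ determined by the correlations of the field. If all correlations between distinct sites vanish asymptotically, then in a fixed two-group model with a concave alternative, no monotone procedure with marginal FDR control beats the best unweighted threshold.

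Second, we construct a monotone kernel procedure that controls the FDR in finite samples.

Third, we show that the bound and the procedure match in a logistic model with $d$ binary features and sparse Gaussian signals, under the conditions of Section 2.5. Kernel smoothing is thus optimal among monotone procedures in this model, although the model has only $d$ unknown coefficients. In one regime, a non-monotone procedure recovers almost all of $d^3$ signals, while every monotone procedure has trivial power until there are exponentially many signals. We determine the exponent.

Several tools are borrowed. Passing error budget from discoveries to other hypotheses is familiar from graphical and online testing (Bretz *et al.*, 2009; Javanmard & Montanari, 2018), and our validity proof adapts the leave-one-out argument of the latter paper. The Gaussian shift in our main inequality is the one that identifies Palm distributions of log-Gaussian Cox processes (Coeurjolly *et al.*, 2017). Lemma 3 is a version of the soft-covering argument of Wyner (1975).

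Section 2 gives the model, the procedure and the theorems. Section 3 discusses their scope. The proofs are in the Appendix.

## 2 Statistical Methods

### 2.1 Problem Formulation

Let $\mathbb S=\{1,\dots,m\}$ be the set of sites. Site $i$ has a $p$-value $p_i$ and a state $\theta_i$, equal to $0$ for a true null and $1$ for a signal. A procedure returns a rejection set $\mathcal R(p)\subseteq\mathbb S$. It may use the locations and features of the sites, and an independent random seed. It is **monotone** if, with these held fixed,
$$
p'_i\le p_i\ \text{ for all } i\quad\Longrightarrow\quad \mathcal R(p)\subseteq\mathcal R(p').
$$

Write $R=|\mathcal R|$ and let $V$ be the number of false discoveries. Fix $\alpha\in(0,1)$ and put $a=\alpha/(1-\alpha)$. A procedure is **FDR-valid** or **mFDR-valid** if, respectively,
$$
\mathrm E\{V/(R\vee1)\}\le\alpha\qquad\text{or}\qquad \mathrm E V\le\alpha\,\mathrm E(R\vee1).
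$$
The inequality must hold for all fixed features and states, whenever the $p$-values are independent and the null ones are uniform.

A monotone procedure has a threshold at each site,
$$
\tau_i=\tau_i(p_{-i})=\sup\{t\in[0,1]: i\in\mathcal R(t,p_{-i})\},\qquad \sup\emptyset=0 .
$$
It rejects $i$ if $p_i<\tau_i$ and retains $i$ if $p_i>\tau_i$. The threshold is nonincreasing in the other $p$-values.

### 2.2 Local Sparsity and the Weighting Family

Let $Z=(Z_i)$ be an unobserved centered Gaussian vector with common variance $\sigma^2>0$ and correlations $\varrho_{ij}$. For $\gamma\ge0$ and a sparsity parameter $\varepsilon>0$, define
$$
w_\gamma(z)=e^{\gamma z-\gamma^2\sigma^2/2},\qquad \frac{\pi(z)}{1-\pi(z)}=\varepsilon\,w_1(z).
\tag{1}
$$
Given $Z$, the states are independent, with local sparsity levels $\Pr(\theta_i=1\mid Z)=\pi(Z_i)$. Given $Z$ and the states, the $p$-values are independent. They are uniform at nulls and have a continuous distribution function $F$ at signals.

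Put $n=m\varepsilon$ and $\bar\pi=\mathrm E\,\pi(Z_i)\le\varepsilon$. We measure power by the expected number of true positives, ETP, and by $\mathrm{TPR}=\mathrm{ETP}/(m\bar\pi)$. Procedures may depend on $\varepsilon$, $\sigma$, $\varrho$ and $F$, but not on $Z$.

The oracle STRAW procedure with parameter $k$ has thresholds proportional to the $1/k$-th power of the odds, that is, to $w_{1/k}(Z_i)$. These weights have mean one. Thus $\gamma=0$ gives unweighted testing and $\gamma=1$ gives the LAWS weights.

### 2.3 A Monotone Structure-Adaptive Procedure

Let $\kappa(j,i)\ge0$ be a kernel that does not depend on the $p$-values and satisfies $\sum_i\kappa(j,i)\le1$ for every $j$. Split the level as $\alpha=\alpha_1+\alpha_2$ with both parts positive, and put $a_2=\alpha_2/(1-\alpha_2)$. For $B\subseteq\mathbb S$, define
$$
t_i(B)=\frac{\alpha_1}{2}\Big\{\frac{|B|\vee1}{m}+\sum_{j\in B}\kappa(j,i)\Big\}.
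$$

**Algorithm 1 (the monotone kernel procedure).**

1. Start from $B_0=\emptyset$ and iterate $B_{l+1}=\{i:p_i\le t_i(B_l)\}$. Let $S$ be the limit of this increasing sequence.
2. Reject the sites in $S$, and every site $i$ with $p_i\le a_2\sum_{j\in S}\kappa(j,i)$.

**Theorem 1.** *Algorithm 1 is monotone, FDR-valid and mFDR-valid for every $m$ and every such kernel. Both error bounds hold more generally whenever $\Pr(p_i\le t\mid p_{-i})\le t$ for all null $i$ and all $t\ge0$.*

### 2.4 Bounds for All Monotone Procedures

For $\rho\in[0,1]$, call $j\ne i$ a $\rho$-neighbour of $i$ if $\varrho_{ij}>\rho$. Let $N(\rho)$ be the average number of $\rho$-neighbours of a site. Let $G_i$ be the event that no $\rho$-neighbour of $i$ is a signal.

**Theorem 2.** *Consider the model of Section 2.2, a monotone procedure, and any $\rho\in[0,1]$.*

*(i) If the procedure is mFDR-valid, then for every $\lambda\ge0$,*
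$$
\mathrm E\sum_i w_\lambda(Z_i)(1-\theta_i)\,\tau_i\,1_{G_i}\le a\big(ne^{\lambda\rho\sigma^2}+1\big).
\tag{2}
$$

*(ii) If it is FDR-valid, then for every $M>1$, with $\zeta\sim N(\sigma^2,\sigma^2)$,*
$$
\frac{\mathrm{ETP}}{n}\le \mathrm E\,F\big(M^2\varepsilon\,w_\rho(\zeta)\big)+\frac{\alpha M}{M-1}+\frac{1+1/n}{M}+\varepsilon e^{\sigma^2}N(\rho).
\tag{3}
$$

**Remark 1.** The STRAW thresholds $\tau_i=a\varepsilon w_\rho(Z_i)$ satisfy $\mathrm E\sum_iw_\lambda(Z_i)\tau_i=ane^{\lambda\rho\sigma^2}$ for every $\lambda$. So (2) compares an arbitrary monotone procedure with STRAW at $k=1/\rho$.

The reason for the bound is as follows. When $Z_i$ increases by $h$, the conditional mean of the log-odds outside the neighbourhood of $i$ increases by at most $\rho h$. A monotone procedure must respond at least as generously when the log-odds increase by $\rho h$ everywhere. In that situation it must be generous at all sites at once, and its error budget has grown only by the factor $e^{\rho h}$.

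The next theorem treats a fixed two-group model. Let
$$
t_{\mathrm{OR}}=\max\{t\in[0,1]:(1-\bar\pi)t\le a\bar\pi F(t)\}
$$
be the best common threshold with marginal FDR at most $\alpha$.

**Theorem 3.** *Let $\varepsilon$, $\sigma$ and $F$ be fixed, with $F$ concave on $[0,1]$. Suppose that $\max_{i\ne j}|\varrho_{ij}|\to0$ as $m\to\infty$. Then every sequence of monotone mFDR-valid procedures satisfies*
$$
\limsup \mathrm{TPR}\le F(t_{\mathrm{OR}}).
$$

**Remark 2.** The hypothesis allows fields with very few degrees of freedom. By Hoeffding's inequality, it holds with probability tending to one in model (A1) below when $d/\log m\to\infty$. The same is true of a stationary field on the cyclic lattice of length $m$ made of $d$ equally weighted, uniformly chosen Fourier frequencies.

### 2.5 Exact Limits in a Logistic Model

Define
$$
I(\rho)=\tfrac{1+\rho}{2}\log(1+\rho)+\tfrac{1-\rho}{2}\log(1-\rho),
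$$
which increases from $0$ to $\log2$ on $[0,1]$. Put $L=\log(1/\varepsilon)$. We make the following assumptions as $m\to\infty$.

- **(A1)** The observed features $x_1,\dots,x_m$ are independent and uniform on $\{-1,1\}^d$. The field is $Z_i=u\cdot x_i$, where the unknown vector $u\sim N(0,\sigma^2 \mathrm{Id}/d)$ is independent of the features.
- **(A2)** $\varepsilon\to0$ and $F(t)=\Phi\{\Phi^{-1}(t)+\sqrt{2rL}\}$ for a fixed $r>0$.
- **(A3)** $d\to\infty$, $\sigma^2\log d=o(d)$ and $d\le m\varepsilon^3$.
- **(A4)** $\min\{(\log n)/d,\ \log2\}\to I(\rho)$ for some $\rho\in[0,1]$.

Given the features, (A1) is the model of Section 2.2 with $\varrho_{ij}=x_i\cdot x_j/d$. Power is now also averaged over the features. Assumption (A2) describes one-sided tests of sparse normal means. Assumption (A4) defines $\rho$ and always holds along a subsequence.

For $\gamma\in[0,1)$, define
$$
K_\gamma(x,x')=\prod_{l=1}^d(1+\gamma x_lx'_l),\qquad
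\bar K_\gamma=K_\gamma\wedge\frac{m}{\log^2m},\qquad
\kappa_\gamma(j,i)=\frac{\bar K_\gamma(x_j,x_i)}{\sum_{i'}\bar K_\gamma(x_j,x_{i'})}.
$$
In the product, $x_l$ denotes a coordinate of $x$. Let $\gamma_1,\gamma_2,\dots$ enumerate the rationals in $[0,1)$, and set $\kappa^*=\sum_{l\le m}2^{-l}\kappa_{\gamma_l}$. This kernel uses no model parameters.

**Theorem 4.** *Assume (A1)–(A4) and $\sigma^2=2bL$, where $0<b<1/(1+2\rho)$ is fixed. Put*
$$
r^*=1-b\,\rho(2-\rho).
$$

*(i) If $r<r^*$, every sequence of monotone FDR-valid procedures has $\limsup\mathrm{TPR}\le\alpha$.*

*(ii) If $r>r^*$, Algorithm 1 with kernel $\kappa^*$ and any fixed $\alpha_1\in(0,\alpha)$ has $\mathrm{TPR}\to1$.*

*(iii) Without monotonicity, there is an FDR-valid procedure with $\mathrm{TPR}\to1$ whenever $r>1-b$, for every value of $\rho$.*

**Remark 3.**

(a) Power $\alpha$ is trivial, since it is obtained by rejecting everything with probability $\alpha$.

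(b) If $d/\log n\to\infty$, then $r^*=1$, which is the boundary of unweighted BH. Monotone procedures reach the boundary $1-b$ exactly when $\rho=1$, that is, when $n\ge2^{(1-o(1))d}$.

(c) Take $\varepsilon=1/d$, $b<1/3$ and $1-b<r<1$. By (iii), $n=d^3$ suffices for almost full recovery. For monotone procedures the transition from trivial to full power occurs at
$$
n=e^{cd},\qquad c=I\Big(1-\sqrt{(r+b-1)/b}\Big)>0 .
$$

(d) When $\rho>0$, the assumptions of Theorem 4 force $\varepsilon=m^{-o(1)}$. The case $\rho=0$, and all cases of Theorem 5, also allow $\varepsilon=m^{-\beta}$ with $\beta<1/3$.

For fixed $\sigma$ and strong signals, weighting changes the number of missed signals by a constant factor. We determine the best factor, relative to the unweighted threshold $a\varepsilon$, whose marginal FDR tends to $\alpha$.

**Theorem 5.** *Assume (A1)–(A4), with $\sigma$ fixed and $r>1$. Put*
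$$
k^*=\max\{\sqrt r,\,1/\rho\},\qquad \gamma=1/k^*,\qquad
\Lambda=\exp\Big\{-(\sqrt r-1)\,\gamma\Big(1-\frac{\gamma\sqrt r}{2}\Big)\sigma^2\Big\},
$$
*with $\gamma=0$ if $\rho=0$. Every sequence of monotone mFDR-valid procedures satisfies*
$$
\liminf\frac{1-\mathrm{TPR}}{1-F(a\varepsilon)}\ge\Lambda .
$$
*For every $\delta>0$, Algorithm 1 with a suitable fixed $\alpha_1$ and a suitable kernel $\kappa_{\gamma'}$ makes the limit superior of this ratio at most $\Lambda+\delta$.*

**Remark 4.** Near the rejection threshold, the likelihood ratio behaves like $p^{-\sqrt r}$, so an oracle would use STRAW with $k=\sqrt r$. The best monotone procedures perform like STRAW with $k=k^*$. They match the oracle's factor exactly when $\rho\ge1/\sqrt r$, and they gain nothing when $\rho=0$.

## 3 Discussion

Wang, Yan & Li (2023) introduced the exponent $k$ through a surrogate for the likelihood ratio. Our results give it a second meaning. In the logistic model, $1/\rho$ is the value of $k$ that describes the limit of monotone learning, and kernel smoothing reaches that limit. To do better, a procedure must sometimes withdraw a discovery when the evidence becomes stronger.

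For a smooth field in two or three dimensions, with many signals per correlation length, Theorem 2 is informative only for $\rho$ near one. Its benchmark is then the LAWS weighting. The large losses occur when local sparsity depends on many features or frequencies.

Theorem 2 holds for any correlation matrix, but we prove sharpness only under (A1)–(A4). The lower bounds on error average over dense Gaussian coefficient vectors and do not cover vectors known to be sparse. The impossibility statements in Theorems 3 and 5 assume marginal FDR control, whereas Theorem 4 needs only FDR control. All the impossibility statements apply in particular to procedures that are also valid under dependence. We make no claim about Algorithm 1 under general correlated noise.

## Appendix

### A.1 Proof of Theorem 1

Call $B$ *closed* if it contains every $i$ with $p_i\le t_i(B)$. Since $t_i(B)$ increases with $B$, the sets $B_l$ increase and lie in every closed set. Hence $S$ is the smallest closed set, and $S=\{i:p_i\le t_i(S)\}$. Decreasing the $p$-values leaves fewer closed sets. It therefore enlarges $S$, and with it the final rejection set. This proves monotonicity.

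**Step 1.** Let $S^{-i}$ and $S^{+i}$ be the values of $S$ when $p_i$ is replaced by $\infty$ and by $0$. Then $S^{-i}\subseteq S\subseteq S^{+i}$.

If $p_i>t_i(S^{-i})$, then $S^{-i}$ is closed, so $S=S^{-i}$ and $i\notin S$. If $i\in S$, then $S$ remains closed after setting $p_i=0$, so $S=S^{+i}$. Conditioning on $p_{-i}$ gives, for null $i$,
$$
\mathrm E\frac{1\{i\in S\}}{|S|\vee1}\le\mathrm E\frac{t_i(S^{-i})}{|S^{+i}|}\le\mathrm E\frac{t_i(S)}{|S|\vee1},
\qquad \Pr(i\in S)\le\mathrm E\,t_i(S).
$$
Let $V_1$ be the number of nulls in $S$. Since $\sum_it_i(S)\le\alpha_1(|S|\vee1)$, we obtain
$$
\mathrm E\{V_1/(R\vee1)\}\le\alpha_1,\qquad \mathrm EV_1\le\alpha_1\mathrm E(R\vee1).
$$

**Step 2.** Let $V_2=V-V_1$. For a null $i\notin B$, Step 1 shows that
$$
\{S=B\}=\{S^{-i}=B\}\cap\{p_i>t_i(B)\}.
$$
Given $p_{-i}$, the events $\{p_i\le t\}$ and $\{p_i>t_i(B)\}$ are negatively correlated. Hence $\Pr(p_i\le t\mid S=B)\le t$, and $\mathrm E(V_2\mid S)\le a_2|S|$. In particular, $V_2=0$ almost surely when $S$ is empty.

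Now $R\ge|S|+V_2$. Jensen's inequality gives $\mathrm E\{V_2/(R\vee1)\}\le a_2/(1+a_2)=\alpha_2$. Also $\mathrm EV_2\le a_2\mathrm E(R-V_2)$, so $\mathrm EV_2\le\alpha_2\mathrm ER$. Adding the bounds from the two steps completes the proof. ∎

### A.2 Proof of Theorem 2

Let $T_j,U_j$, $j\in\mathbb S$, be independent uniform variables, independent of $Z$ and the seed. For $z\in\mathbb R^m$, put $A(z)=\{j:T_j\le\pi(z_j)\}$. We realize the model with signal set $A(Z)$, with $p_j=U_j$ at nulls, and with $p_j=F^{-1}(U_j)$ at signals. If $X\ge0$ does not involve $T_i$ or $U_i$, then (1) gives
$$
\mathrm E(\theta_iX)=\varepsilon\,\mathrm E\{w_1(Z_i)(1-\theta_i)X\}.
\tag{A.1}
$$
For $B\subseteq\mathbb S$, let $U^B$ be $U$ with its coordinates in $B$ set to zero. Write $\tau_i[B]=\tau_i(U^B_{-i})$, which is nondecreasing in $B$.

**Step 1: the error budget.** Fix $B$, and regard $U^B$ as data with signal set $B$. Then $\mathrm EV=\sum_{i\notin B}\mathrm E\,\tau_i[B]$ and $R\vee1\le V+|B|+1$. For an mFDR-valid procedure this yields
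$$
\sum_{i\notin B}\mathrm E\,\tau_i[B]\le a(|B|+1).
\tag{A.2}
$$

For an FDR-valid procedure, define
$$
H_i(B)=\big\{|\mathcal R(U^{B\cup\{i\}})|\le M|B\cup\{i\}|\big\}.
$$
Off this event, the false discovery proportion for the signal set $B\cup\{i\}$ exceeds $1-1/M$. Therefore
$$
\Pr\{H_i(B)^c\}\le\alpha M/(M-1).
\tag{A.3}
$$
The event $H_i(B)$ does not involve $U_i$. By monotonicity it implies $|\mathcal R(U^B)|\le M(|B|+1)$. Hence
$$
\sum_{i\notin B}\mathrm E\big(\tau_i[B]1_{H_i(B)}\big)
=\mathrm E\sum_{i\notin B}1\{i\in\mathcal R(U^B)\}1_{H_i(B)}\le M(|B|+1).
\tag{A.4}
$$

**Step 2: one comparison model for all sites.** Fix $\lambda\ge0$. Let $\varrho_i$ be the $i$th row of the correlation matrix, and set
$$
B_i=A\big(Z-\lambda\sigma^2\varrho_i+\lambda\rho\sigma^2\mathbf 1\big),\qquad
B^*=A\big(Z+\lambda\rho\sigma^2\mathbf 1\big).
$$
The shift defining $B_i$ is nonnegative at every $j$ with $\varrho_{ij}\le\rho$. Thus on $G_i$ we have $A(Z)\setminus\{i\}\subseteq B_i$, and so $\tau_i\le\tau_i[B_i]$. The shift is nonpositive at $i$, so $\theta_i=0$ implies $i\notin B_i$.

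The Gaussian shift formula states that $\mathrm E\{w_\lambda(Z_i)f(Z-\lambda\sigma^2\varrho_i)\}=\mathrm Ef(Z)$ for $f\ge0$. Writing $H_i=H_i(B_i)$, it gives
$$
\begin{aligned}
\mathrm E\{w_\lambda(Z_i)(1-\theta_i)\tau_i1_{G_i}1_{H_i}\}
&\le \mathrm E\{w_\lambda(Z_i)1\{i\notin B_i\}\tau_i[B_i]1_{H_i}\}\\
&=\mathrm E\{1\{i\notin B^*\}\tau_i[B^*]1_{H_i(B^*)}\}.
\end{aligned}
\tag{A.5}
$$
The same holds with the events $H_i$ omitted.

The set $B^*$ does not depend on $i$, is independent of $U$ and the seed, and satisfies $\mathrm E|B^*|\le ne^{\lambda\rho\sigma^2}$. Summing over $i$ and applying (A.2) given $B^*$ proves (2).

**Step 3: power.** Take $\lambda=1-\rho$ and note that $w_1/w_\rho=e^{-\rho(1-\rho)\sigma^2}w_{1-\rho}$. By (A.1), (A.5) and (A.4),
$$
\sum_i\mathrm E\Big\{\theta_i\frac{\tau_i}{\varepsilon w_\rho(Z_i)}1_{G_i}1_{H_i}\Big\}\le M(n+1).
\tag{A.6}
$$
We have $\mathrm{ETP}=\sum_i\mathrm E\{\theta_iF(\tau_i)\}$ and
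$$
F(\tau_i)\le F\big(M^2\varepsilon w_\rho(Z_i)\big)+1_{H_i^c}
+\frac{\tau_i1_{G_i}1_{H_i}}{M^2\varepsilon w_\rho(Z_i)}+1_{G_i^c}.
$$
Multiply by $\theta_i$, sum over $i$, and take expectations. The four terms are bounded as follows.

- The first is at most $n\,\mathrm EF(M^2\varepsilon w_\rho(\zeta))$, because $\pi\le\varepsilon w_1$.
- The second is at most $n\alpha M/(M-1)$, by (A.3) given $(Z,T)$.
- The third is at most $(n+1)/M$, by (A.6).
- The fourth is at most $mN(\rho)\varepsilon^2e^{\sigma^2}$, because $\mathrm E(\theta_i\theta_j)\le\varepsilon^2e^{\sigma^2}$ for $j\ne i$.

Dividing by $n$ proves (3). ∎

### A.3 Proof of Theorem 3

Use the construction of A.2 with signal set $A(z)$. Concavity gives $F^{-1}(U_j)\le U_j$, so $p_j$ is nonincreasing in $z_j$. Hence the mean threshold $g_i(z)$ is nondecreasing in $z$, and it does not depend on $z_i$.

The vector $Z^{\perp i}=Z-Z_i\varrho_i$ is independent of $Z_i$. Put
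$$
t_m(c)=\frac1m\sum_i\mathrm E\,g_i(Z^{\perp i}+c\mathbf 1),\qquad \bar\pi(c)=\mathrm E\,\pi(Z_1+c).
$$
Take a subsequence attaining $\limsup\mathrm{TPR}$. By Helly's theorem, we may assume that $t_m$ converges pointwise to a nondecreasing function $t$.

Fix $\delta>0$. The probability that $\max_{j\ne i}|Z_j-Z_j^{\perp i}|>\delta$ tends to zero uniformly in $i$. In the model with field $Z+c\mathbf 1$, independence and Jensen's inequality therefore give
$$
\frac{\mathrm{ETP}}m\le\bar\pi(c)F\{t_m(c+\delta)\}+o(1),\qquad
\frac{\mathrm EV}m\ge\{1-\bar\pi(c)\}\,t_m(c-\delta)-o(1).
$$
Validity implies $\mathrm EV\le a(\mathrm{ETP}+1)$ in each of these models. Take $c=2\delta$, let $m\to\infty$, and then let $\delta\downarrow0$. We obtain
$$
(1-\bar\pi)\,t(0+)\le a\bar\pi F\{t(0+)\},
$$
so $t(0+)\le t_{\mathrm{OR}}$. The bound on ETP at $c=0$ now gives $\limsup\mathrm{TPR}\le F\{t(0+)\}\le F(t_{\mathrm{OR}})$. ∎

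### A.4 Lemmas for the Logistic Model

Assume the conditions of Theorem 4 or Theorem 5. The function $F$ is concave, and $F(\varepsilon^{s+o(1)})$ tends to $1$ for $0<s<r$ and to $0$ for $s>r$. Call a sequence of vectors $u$ *regular* if $\|u\|_2/\sigma\to1$ and $\|u\|_\infty\to0$.

**Lemma 1.** *We have $\bar\pi\sim\varepsilon$. Given $\theta_1=1$, the vector $u$ is regular in probability, and the law of $Z_1$ is within $o(1)$ of $N(\sigma^2,\sigma^2)$ in total variation. If $\rho'\in(\rho,1]$ or $\rho'=1$, then $\varepsilon e^{\sigma^2}\mathrm EN(\rho')\to0$.*

*Proof.* Tilt the law of $(u,x_1)$ by $w_1(Z_1)$. Under the tilted law, $Z_1\sim N(\sigma^2,\sigma^2)$, so $\varepsilon w_1(Z_1)\to0$ in probability. In Theorem 4 this uses $b<1$. Since $\pi=\varepsilon w_1/(1+\varepsilon w_1)$, it follows that $\bar\pi\sim\varepsilon$ and that the law given $\theta_1=1$ is within $o(1)$ of the tilted law.

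Under the tilted law, $u\mid x_1\sim N(\sigma^2x_1/d,\sigma^2\mathrm{Id}/d)$, which is regular in probability by (A3).

Finally, $N(1)=0$. For $\rho<\rho'<1$, Chernoff's bound gives $\varepsilon e^{\sigma^2}\mathrm EN(\rho')\le ne^{\sigma^2-dI(\rho')}\to0$. ∎

To prove convergence in probability given $\theta_1=1$, it therefore suffices to prove it along every regular deterministic sequence $u$. For fixed $u$, the triples $(x_i,\theta_i,p_i)$ are independent and identically distributed. Put $\bar\pi_u=\Pr(\theta_1=1\mid u)$ and $v_l=\tanh u_l$. The odds at a point $x$ of the cube are
$$
\omega(x)=\varepsilon_u\prod_l(1+v_lx_l),\qquad \varepsilon_u=\varepsilon e^{-\sigma^2/2}\prod_l\cosh u_l .
$$
For regular $u$, we have $\varepsilon_u=\varepsilon e^{o(\sigma^2)}$.

Let $P_v$ be the product law on the cube with mean $v$. Under $P_v$ we have $u\cdot x=\sigma^2\{1+o(1)\}+O_P(\sigma)$, so $\omega(x)\to0$ in probability. Consequently $\bar\pi_u\sim\varepsilon_u$, and
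$$
\text{the density of } x_1 \text{ given } \theta_1=1,\text{ relative to } P_v,\text{ tends to } 1 \text{ in } L^2(P_v).
\tag{A.7}
$$
Indeed, this density is $\varepsilon_u/\{\bar\pi_u(1+\omega)\}$, which is bounded and tends to one in probability.

The next lemma shows that the iteration in Algorithm 1 gets started.

**Lemma 2.** *Let $\pi_*=\varepsilon^{1+o(1)}$, and fix any $u$ with $\bar\pi_u\ge\pi_*$. There is an event $\Omega$, determined by $(\theta_j,p_j)_{j\ne1}$, on which $\min_it_i(S)\ge h_0$, where*

*(a) $h_0=\alpha_1\pi_*/8$ if $r>1$;*

*(b) $h_0=\alpha_1\varepsilon^{q_0}/2$ if $L=o(\log m)$, for any fixed $q_0$ with $2\sqrt{rq_0}>r+2$.*

*In both cases $\Pr(\Omega^c\mid u)\le8\exp(-\varepsilon^{-c})$ for some $c>0$ and all large $m$, uniformly in such $u$.*

*Proof.* Let $Y_l$ count the signals $j\ne1$ with $p_j\le\alpha_1l/(2m)$. It is binomial with mean $\nu_l=(m-1)\bar\pi_uF\{\alpha_1l/(2m)\}$. Put $l_0=2mh_0/\alpha_1$, which tends to infinity. We claim that, for large $m$ and some $c>0$,
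$$
\nu_l\ge2l\quad(1\le l\le l_0),\qquad \nu_1\ge16\varepsilon^{-c}.
$$

In case (a), the first inequality follows from $F(h_0)\to1$ and concavity. For the second, fix $1<r'<r$ and use $F(t)\ge\frac12\min(1,t\varepsilon^{-r'})$ and $m\ge\varepsilon^{-3}$.

In case (b), both follow from
$$
F(t)/t\ge F'(\varepsilon^{q_0})=\varepsilon^{r-2\sqrt{rq_0}+o(1)}\ge\varepsilon^{-2},\qquad 0<t\le\varepsilon^{q_0}.
$$

Let $\Omega=\{Y_l>l\text{ for all integers }1\le l\le l_0\}$. By Chernoff's bound,
$$
\Pr(\Omega^c\mid u)\le\sum_{l\le l_0}e^{-\nu_l/8}\le e^{-\nu_1/16}\sum_{l\ge1}e^{-l/8}\le8e^{-\nu_1/16}.
$$
Since $S$ is closed, $Y_l\le l$ at $l=|S|\vee1$. On $\Omega$ this forces $|S|>l_0$, and the conclusion follows. ∎

For fixed $\gamma$, let $\mathcal Q$ be the set of product laws on the cube whose coordinate means are $\lambda_lv_l$ with $1\le\lambda_l\le1+\gamma$.

**Lemma 3.** *Let $u$ be regular. Suppose that $0\le\gamma<\rho$, or that $\gamma=0$ and $\sigma$ is fixed. Let $\mathcal B\subseteq\mathbb S$ be deterministic with $|\mathcal B|\asymp m$, and let $h$ satisfy $F(h)=n^{-o(1)}$. Let $D$ be a random subset of the cube, independent of the sites in $\mathcal B$, with $Q(D)\to1$ in probability for every sequence $Q\in\mathcal Q$. Then, for every such sequence and an independent $x\sim Q$,*
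$$
\sum_{j\in\mathcal B}\theta_j1\{p_j\le h,\ x_j\in D\}\bar K_\gamma(x_j,x)
\ge|\mathcal B|\,\varepsilon F(h)\,w_\gamma(u\cdot x)\,e^{o_P(\sigma^2)}.
$$

*Proof.* Put $W(x)=\prod_l(1+\gamma v_lx_l)$. Given $x$, draw $x'$ from the product law
$$
P^*(x'\mid x)=P_v(x')K_\gamma(x',x)/W(x).
$$
Its coordinate means are $(v_l+\gamma x_l)/(1+\gamma v_lx_l)$. If $\mathrm Ex_l=\lambda_lv_l$, then $\mathrm Ex'_l=\lambda'_lv_l$, where
$$
\lambda'_l=1+\frac{\gamma(\lambda_l-\gamma)(1-v_l^2)}{1-\gamma^2v_l^2}\in[1,1+\gamma].
$$
Thus the law of $x'$ also lies in $\mathcal Q$. We record three properties of the pair $(x,x')$.

First, $x'\in D$ with probability tending to one.

Second, $u\cdot x'\le\{1+\gamma+o(1)\}\sigma^2+O_P(\sigma)$, so $\omega(x')\to0$ in probability. In Theorem 4 this uses $b(1+2\gamma)<1$.

Third, $x\cdot x'/d\to\gamma$ in probability, so $\log K_\gamma(x',x)=dI(\gamma)+o_P(d)$. By (A4), there is $c\in(0,1)$ such that $K_\gamma(x',x)\le n^{1-c}$ with probability tending to one. For $\gamma=0$ this bound is immediate, since $K_0=1$.

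Keep only the terms of the sum with $K_\gamma(x_j,x)\le n^{1-c}$. For large $m$, the cap in $\bar K_\gamma$ does not affect them. Given $(x,D)$, they are independent, lie in $[0,n^{1-c}]$, and have total mean
$$
|\mathcal B|\,\varepsilon_uF(h)W(x)\;
\mathrm E\Big[\frac{1\{x'\in D,\ K_\gamma(x',x)\le n^{1-c}\}}{1+\omega(x')}\,\Big|\,x,D\Big].
$$
The last factor tends to one in probability by the three properties. Moreover,
$$
\log W(x)=\sum_l\Big\{x_l\operatorname{artanh}(\gamma v_l)+\tfrac12\log(1-\gamma^2v_l^2)\Big\}
=\log w_\gamma(u\cdot x)+o_P(\sigma^2),
$$
because $\operatorname{artanh}(\gamma v_l)=\gamma u_l+O(|u_l|^3)$ and $u$ is regular.

Our assumptions give $\sigma^2=o(\log n)$, so the total mean is $n^{1-o_P(1)}$. The conditional variance is at most $n^{1-c}$ times the mean. Chebyshev's inequality completes the proof. ∎

We also need the normalization of $\kappa_\gamma$. Given $x_j$, the variables $\bar K_\gamma(x_j,x_i)$, $i\notin\{1,j\}$, are independent, have mean at most one, and are bounded by $m/\log^2m$. For $0<\delta<1$, their sum exceeds $(1+\delta)m$ with probability at most $\exp(-\delta^2\log^2m/3)$. The two omitted terms are $o(m)$. Hence, uniformly in $x_1$,
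$$
\max_{j\ne1}\sum_i\bar K_\gamma(x_j,x_i)\le\{1+o_P(1)\}\,m.
\tag{A.8}
$$

### A.5 Proof of Theorem 4

**Part (i).** Choose $\rho'>\rho$ with $r<1-b\rho'(2-\rho')$, or take $\rho'=1$ if $\rho=1$. Apply (3) at $\rho'$ given the features, and average over them. For fixed $M$,
$$
M^2\varepsilon w_{\rho'}(\zeta)=\varepsilon^{1-b\rho'(2-\rho')+o_P(1)},
$$
so the first term of (3) tends to zero. By Lemma 1,
$$
\limsup\mathrm{TPR}\le\alpha M/(M-1)+1/M .
$$
Let $M\to\infty$.

**Part (ii).** By symmetry, $\mathrm{TPR}=\Pr(1\in\mathcal R\mid\theta_1=1)$. Fix a regular sequence $u$ and take $\pi_*=\bar\pi_u$. If $r>1$, Lemma 2(a) proves the claim, since $F(h_0)\to1$.

Suppose that $r^*<r\le1$. Then $\rho>0$, and so $L=o(\log n)$. Choose a rational $\gamma\in(0,\rho)$ and $r'<r$ such that
$$
2s:=r'-1+b\gamma(2-\gamma)>0 .
$$
Take $h_0$ from Lemma 2(b), and put $h_l=\min(h_0\varepsilon^{-ls},\varepsilon^{r'})$. There is a fixed integer $J$ with $h_J=\varepsilon^{r'}$ for large $m$. Divide $\{2,\dots,m\}$ into batches $\mathcal B_1,\dots,\mathcal B_J$ of nearly equal size. The batches are used only in the analysis.

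By (A.8) and the definition of $\kappa^*$, there is $c_0>0$ such that, with probability tending to one,
$$
t_i(S)\ge\frac{c_0}{m}\sum_{j\in S\setminus\{1\}}\bar K_\gamma(x_j,x_i)\quad\text{for all }i .
\tag{A.9}
$$
Let $D_0$ be the whole cube, and define
$$
D_l=\Big\{x:\frac{c_0}{m}\sum_{j\in\mathcal B_l}\theta_j1\{p_j\le h_{l-1},\ x_j\in D_{l-1}\}\bar K_\gamma(x_j,x)\ge h_l\Big\}.
$$
The set $D_l$ depends only on the first $l$ batches.

We show by induction that $Q(D_l)\to1$ in probability for every sequence $Q\in\mathcal Q$. Under $Q$,
$$
w_\gamma(u\cdot x)\ge\varepsilon^{-b\gamma(2-\gamma)+o_P(1)}.
$$
Concavity gives $F(h_{l-1})\ge h_{l-1}\varepsilon^{-r'}/2$. By Lemma 3, the left side in the definition of $D_l$ is at least $h_{l-1}\varepsilon^{-2s+o_P(1)}$. Since $h_l\le h_{l-1}\varepsilon^{-s}$, the induction step follows.

On the intersection of $\Omega$ and (A.9), we claim that
$$
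x_i\in D_l\quad\Longrightarrow\quad t_i(S)\ge h_l .
$$
For $l=0$ this is Lemma 2. If it holds at $l-1$, then every site counted in the definition of $D_l$ belongs to $S$, because $S$ is closed. Then (A.9) gives the claim at $l$.

Given $\theta_1=1$, (A.7) shows that $x_1\in D_J$ with probability tending to one. Also $p_1\le h_J=\varepsilon^{r'}$ with probability tending to one. Hence $1\in S$ with probability tending to one.

**Part (iii).** We use cross-weighting, as in Ignatiadis & Huber (2021). Split the sites into two halves. From one half $\mathcal H$, compute
$$
g=\sum_{j\in\mathcal H}(1-2p_j)x_j,\qquad \hat u=\sigma g/\|g\|_2,
$$
with $\hat u=0$ if $g=0$. On the other half, run weighted BH at level $\alpha/2$, with weights proportional to $e^{\hat u\cdot x_i}$ and of average one. Exchange the halves and take the union of the rejections.

Weighted BH with fixed weights controls the FDR under independence (Genovese *et al.*, 2006; Blanchard & Roquain, 2008). We apply this to each half, conditionally on the other. The false discovery proportion of the union is at most the sum of the two proportions, so the procedure is FDR-valid.

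Fix a regular sequence $u$. We have
$$
\mathrm Eg=|\mathcal H|\,\bar\pi_u\{1+o(1)\}\,\mathrm E(x_1\mid\theta_1=1),\qquad \mathrm E\|g-\mathrm Eg\|_2^2\le md .
$$
The covariance matrix of $P_v$ is at most the identity. So (A.7) and the Cauchy–Schwarz inequality give $\|\mathrm E(x_1\mid\theta_1=1)-v\|_2\to0$. Also $\|v-u\|_2=o(\sigma)$, and $\sqrt{md}/(m\bar\pi_u)\to0$ by (A3). Therefore $\|\hat u-u\|_2=o_P(\sigma)$.

Given $\hat u$, the average of $e^{\hat u\cdot x_i}$ over the other half has mean at most $e^{\sigma^2/2}$. At a signal in that half, $\hat u\cdot x_i=\sigma^2\{1+o_P(1)\}$ and $p_i=\varepsilon^{r+o_P(1)}$.

Fix $s\in(1,r+b)$. The half contains $\{1+o_P(1)\}m\bar\pi_u/2$ signals, and a proportion $1-o_P(1)$ of them have weighted $p$-values at most $\varepsilon^s=o(\bar\pi_u)$. With probability tending to one, the step-up rule rejects all of these. Thus the power given $u$ tends to one, and Lemma 1 gives $\mathrm{TPR}\to1$. ∎

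### A.6 Proof of Theorem 5

Put $q=\sqrt r-1$ and $\bar F=1-F$. For fixed $y>0$,
$$
\Phi^{-1}(a\varepsilon y)-\Phi^{-1}(a\varepsilon)=\{\log y+o(1)\}/\sqrt{2L}.
$$
Mills' ratio then gives
$$
\bar F(a\varepsilon y)/\bar F(a\varepsilon)\to y^{-q},\qquad \bar F(a\varepsilon)=\varepsilon^{q^2+o(1)} .
\tag{A.10}
$$
The first limit is locally uniform on $(0,\infty)$, by monotonicity. For $Z_0\sim N(0,\sigma^2)$, direct integration gives
$$
\Lambda=\mathrm E\{w_1(Z_0)w_\gamma(Z_0)^{-q}\}.
$$

**Lower bound.** Choose a site $i$ uniformly at random. Take a subsequence attaining the limit inferior, along which $(Z_i,\tau_i/(a\varepsilon))$ converges in law to some $(Z_0,Y)$ on $\mathbb R\times[0,\infty]$.

For $\rho'$ as in Lemma 1, the event $\{\theta_i=0\}\cap G_i$ has probability tending to one. Apply (2) at $\rho'$, use Fatou's lemma, and let $\rho'\to\rho$. This gives
$$
\mathrm E\{w_\lambda(Z_0)Y\}\le e^{\lambda\rho\sigma^2}\qquad(\lambda\ge0).
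\tag{A.11}
$$
By (A.1), (A.10) and Fatou's lemma, the limit inferior in the theorem is at least $\mathrm E\{w_1(Z_0)Y^{-q}\}$.

Take $\lambda=1-\gamma\sqrt r\ge0$. Either $\lambda=0$ or $\gamma=\rho$. In both cases the right side of (A.11) equals $\mathrm E\{w_\lambda(Z_0)w_\gamma(Z_0)\}$. By convexity, with all weights evaluated at $Z_0$,
$$
w_1Y^{-q}\ge w_1w_\gamma^{-q}-q\,w_1w_\gamma^{-q-1}(Y-w_\gamma).
$$
The function $w_1w_\gamma^{-q-1}$ is a positive multiple of $w_\lambda$. So (A.11) shows that the subtracted term has nonpositive mean. Hence $\mathrm E\{w_1(Z_0)Y^{-q}\}\ge\Lambda$.

**Upper bound.** Take $\gamma'\in[0,\gamma)$, or $\gamma'=0$ if $\gamma=0$. For every $u$, symmetry gives $\Pr(u\cdot x_1\ge0\mid u)\ge1/2$. Hence $\bar\pi_u\ge c_1\varepsilon$ for a constant $c_1>0$. Lemma 2(a) therefore applies uniformly in $u$, with $h_0=\alpha_1c_1\varepsilon/8$. By (A.10),
$$
\Pr(\Omega^c\mid\theta_1=1)=o\{\bar F(a\varepsilon)\}.
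$$

On $\Omega$, site 1 is rejected whenever $p_1\le\underline\tau$, where
$$
\underline\tau=\max\Big\{h_0,\ a_2\sum_{j\ne1}\theta_j1\{p_j\le h_0\}\kappa_{\gamma'}(j,1)\Big\}.
$$
This bound does not involve $p_1$. Apply Lemma 3 with $D$ equal to the whole cube, together with (A.7), (A.8) and Lemma 1. Since $F(h_0)\to1$, we obtain, given $\theta_1=1$,
$$
\underline\tau\ge\{1-o_P(1)\}\,a_2\,\varepsilon\,w_{\gamma'}(Z_1).
$$
The ratio $\bar F(\underline\tau)/\bar F(a\varepsilon)$ is bounded, because $\underline\tau\ge h_0$. By (A.10) and bounded convergence,
$$
\limsup\frac{1-\mathrm{TPR}}{\bar F(a\varepsilon)}\le(a/a_2)^q\,\mathrm E\{w_1(Z_0)w_{\gamma'}(Z_0)^{-q}\}.
$$
The right side tends to $\Lambda$ as $\alpha_1\to0$ and $\gamma'\to\gamma$. ∎
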